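# Quasi-Greedy Partial Wasserstein Covering Is Rate-Optimal, and Greedy Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Wasserstein covering selects $K$ application data that best complete a development dataset. Kawano, Koide and Otaki gave a greedy algorithm with ratio $1-1/e$ and, to save time, a *quasi-greedy* heuristic that reads each choice from a dual solution. We ask how much this shortcut loses. We prove that the worst-case additive regret of the heuristic is exactly the sum of the first $K$ squared packing radii of the application data, regardless of the development data. For data of intrinsic dimension $d\ge3$ and a fixed discrepancy between the datasets, its approximation ratio is therefore $1-O(K^{-2/d})$. No rule that selects data one at a time has a better rate of regret. The exact greedy algorithm has a worse one: it can lose $\Omega(K^{-1/d})$ per selected point, against $O(K^{-2/d})$ for the heuristic. We also show that, for large datasets, the selected points reproduce the mass left over by optimal partial transport.

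## 1 Introduction

Developers of a learning system need to know which patterns are common in deployment but scarce in their own data. Partial Wasserstein covering (PWC) [1] finds such patterns by adding a few application data to the development dataset so as to minimize a partial Wasserstein divergence. The objective is submodular, so the greedy algorithm achieves the ratio $1-1/e$ [1, 2]. However, each greedy step solves one transport problem per candidate.

The method used in practice in [1] is the quasi-greedy algorithm, which solves one transport problem per step and takes the candidate with the largest sensitivity. It was nearly optimal in experiments. Its only guarantee is conditional: it agrees with the greedy algorithm as long as the linear estimate of the gain is exact. That estimate can be far off, since one selected point may absorb the mass of many application points.

Our question is the following. *What is lost by replacing exact gains with sensitivities?* In terms of worst-case additive regret, the replacement turns out to be an improvement. The table shows the regret, with each selected point given mass one, when the application data have intrinsic dimension $d$. An arbitrary selection has regret $O(K)$.

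| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Quasi-greedy | $\Theta(1)$ | $\Theta(\log K)$ | $\Theta(K^{1-2/d})$ |
| Any sequential rule, at some budget $\le K$ | $\Omega(1)$ | $\Omega(\log K)$ | $\Omega(K^{1-2/d})$ |
| Exact greedy | $\Omega(\log K)$ | $\Omega(\sqrt K)$ | $\Omega(K^{1-1/d})$ |

This paper makes four contributions.

- We determine the worst-case regret of the quasi-greedy algorithm, including the constant, for every sequence of packing radii (Theorem 1 and Proposition 1).
- We prove a lower bound for all sequential rules that matches it up to an absolute constant and the first two terms (Theorem 2).
- We show that the exact greedy algorithm is polynomially worse, even when all data lie in a unit ball (Theorem 3).
- We identify the large-sample limit of the selected data (Theorem 4).

Section 2 recalls the problem and the algorithms. Section 3 analyzes the quasi-greedy algorithm, and Section 4 reviews related work. Section 5 compares the algorithms and describes what is selected. Section 6 concludes.

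## 2 Preliminaries

**Notations.** Datasets are finite indexed families in a Euclidean space, so different points may share a location. We put $c(x,z)=\|x-z\|^2$ and $t_+=\max(t,0)$. Pointwise maximum and minimum are written $\vee$ and $\wedge$.

**Partial Wasserstein covering.** Let $X$, $Y$ and $Z$ be the application, development and candidate datasets, with $N=|Y|\le|X|$. The main case, used in all experiments of [1], is $Z=X$.

We multiply the masses of [1] by $N$. Each $x\in X$ then has mass $h=N/|X|\le1$, and each development or selected point has capacity one. For $S\subseteq Z$, let $F(S)$ be the least cost of sending all the mass of $X$ to $Y\cup S$ within these capacities. Thus
$$F(S)=N\cdot\mathcal{PW}^2(X,Y\cup S).$$
PWC maximizes $\phi(S)=(F(\emptyset)-F(S))/N$ subject to $|S|\le K$. We assume $K\le N$ and $K<|Z|$. The *greedy* algorithm repeatedly adds a point that decreases $F$ the most.

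**Potentials.** For $f\in\mathbb R^X$, put $p_z(f)=\max_{x\in X}(f(x)-c(x,z))$ and $f^c(z)=p_z(f)_+$. Linear programming duality gives
$$F(S)=\max_f D_S(f),\qquad D_S(f)=h\sum_{x\in X}f(x)-\sum_{z\in Y\cup S}f^c(z).$$
We call a maximizer a *potential for $S$*. It satisfies
$$f(x)=\min_{z\in Y\cup S}\big(c(x,z)+f^c(z)\big),\tag{1}$$
and the minimum is attained at every $z$ to which an optimal plan sends mass from $x$. In particular, $f$ is nonnegative and depends only on the location of $x$.

**Quasi-greedy algorithm.** Start with $S_0=\emptyset$. At step $t$, compute a potential $f_t$ for $S_{t-1}$ and set
$$s_t\in\operatorname*{arg\,max}_{s\in Z\setminus S_{t-1}}f_t^c(s),\qquad S_t=S_{t-1}\cup\{s_t\}.$$
Ties are broken arbitrarily. If $|X|>N$, any potential may be used. If $|X|=N$, we use the pointwise least potential. It exists because the set of potentials is closed, bounded below and, by Lemma 1 below, stable under $\wedge$.

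This rule is `PW-sensitivity-Ctrans` of [1]. The variant `PW-sensitivity-LP` gives a small capacity to each unselected candidate. When that capacity is small enough, its dual solution is a potential minimizing $\sum_{s\in Z\setminus S}f^c(s)$. Its scores are then those of the least potential, so it is covered as well.

**Packing radii.** Let $\Delta_k(X)$ be the largest $r$ such that some $k+1$ points of $X$ have pairwise distances at least $r$. Put $\Delta_k(X)=0$ for $k\ge|X|$.

A *profile* is a positive nonincreasing sequence $r=(r_k)$. An instance *obeys* $r$ if $Z=X$ and $\Delta_k(X)\le r_k$ for all $k$. Intrinsic dimension $d$ refers to the profile $r_k=k^{-1/d}$, up to scaling. For example, $\Delta_k(X)\le2\sqrt d\,k^{-1/d}$ for $X\subset[0,1]^d$, by the pigeonhole principle.

## 3 Regret of the quasi-greedy algorithm

### 3.1 Formulation

The *regret* of a selection is
$$\operatorname{Reg}(S)=F(S)-\min_{|S'|\le|S|}F(S').$$
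We also use a stronger benchmark. Let $R(K)$ be the least cost of sending total mass $N-K$ from $X$ to $Y$, with at most $h$ leaving each $x$ and at most one entering each $y$. This is the optimal partial transport problem [3, 4]. If $|S|\le K$, a plan for $F(S)$ sends at least $N-K$ to $Y$. Hence $R(K)\le F(S)$.

### 3.2 The packing bound

In the following theorem, $s_{K+1}$ is the point that the algorithm would select next.

**Theorem 1.** *If $Z=X$, the quasi-greedy algorithm satisfies*
$$\operatorname{Reg}(S_K)\le F(S_K)-R(K)\le\sum_{t=1}^K\ \min_{t<t'\le K+1}\|s_t-s_{t'}\|^2\le\sum_{k=1}^K\Delta_k(X)^2.\tag{2}$$
*For arbitrary $Z$ and arbitrary choices of potentials,*
$$\operatorname{Reg}(S_K)\le2\operatorname{diam}(X\cup Z)\sum_{k=1}^K\Delta_k(Z).$$

The middle sum in (2) is a certificate that can be computed from the selected points alone.

The actual gain of a step can be much smaller than its sensitivity. We therefore measure progress in an auxiliary problem, in which the capacity of any unselected candidate can be rented at price $\tau$ per unit. For $\tau\in[0,\infty]$, its dual objective is
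$$D_S^\tau(f)=D_S(f)-\sum_{z\in Z\setminus S}\big(f^c(z)-\tau\big)_+,$$
so that $D_S^\infty=D_S$. This function is concave, piecewise linear and at most $F(S)$, so it has a maximizer.

We use three lemmas. The first is a form of the translation submodularity of discrete convex analysis [5].

**Lemma 1.** *Let $S\subseteq S'$, $\alpha\ge0$ and $\tau'\le\tau+\alpha$. Suppose that $g$ maximizes $D_S^\tau$ and $f$ maximizes $D_{S'}^{\tau'}$. Then $\tilde g=(f-\alpha)\vee g$ maximizes $D_S^\tau$, and $\tilde f=f\wedge(g+\alpha)$ maximizes $D_{S'}^{\tau'}$.*

**Proof of Lemma 1.** Write
$$D_S^\tau(g)=h\sum_xg(x)-\sum_{z\in Y\cup Z}(p_z(g)-\kappa_z)_+,$$
where $\kappa_z=0$ on $Y\cup S$ and $\kappa_z=\tau$ elsewhere. Define $\kappa'_z$ likewise from $(S',\tau')$. Then $\kappa'_z\le\kappa_z+\alpha$.

Fix $z$, and put $p=p_z(f)$ and $q=p_z(g)$. We have
$$p_z(\tilde g)=\max(p-\alpha,q),\qquad p_z(\tilde f)\le\min(p,q+\alpha).$$
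If $p-\alpha\le q$ or $\kappa_z=\infty$, neither of the two penalties at $z$ grows when $(g,f)$ is replaced by $(\tilde g,\tilde f)$. Otherwise the first grows by the increment of $(\cdot)_+$ over $[q-\kappa_z,\,p-\alpha-\kappa_z]$. The second falls by at least the increment over $[q+\alpha-\kappa'_z,\,p-\kappa'_z]$. The latter interval is the former shifted right by $\kappa_z+\alpha-\kappa'_z\ge0$. By convexity, the sum of the two penalties does not grow.

Since $\tilde g+\tilde f=g+f$, we obtain
$$D_S^\tau(\tilde g)+D_{S'}^{\tau'}(\tilde f)\ge D_S^\tau(g)+D_{S'}^{\tau'}(f).$$
Both terms on the right are maxima, which proves the lemma. ∎

For $t\le K+1$, let $M_t=f_t^c(s_t)$, and let $x_t$ be a maximizer of $f_t(x)-c(x,s_t)$. From now on, put
$$\tau=\min_{t\le K+1}M_t,\qquad H(S)=\max_fD_S^\tau(f).$$

**Lemma 2.** *We have $H(S_K)=F(S_K)$. Moreover, for $1\le t<t'\le K+1$,*
$$H(S_{t-1})-H(S_t)\ge\tau-\big(c(x_{t'},s_t)-c(x_{t'},s_{t'})\big)_+.\tag{3}$$

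**Proof of Lemma 2.** Choose $j$ with $M_j=\tau$. By Lemma 1 with infinite prices and $\alpha=0$, the function $f=f_{K+1}\wedge f_j$ is a potential for $S_K$. On $Z\setminus S_K$ we have $f^c\le f_j^c\le\tau$. Hence $D^\tau_{S_K}(f)=F(S_K)$, which gives the first claim.

For any maximizer $g$ of $D_{S_t}^\tau$,
$$H(S_{t-1})-H(S_t)\ge D^\tau_{S_{t-1}}(g)-D^\tau_{S_t}(g)=\min\big(\tau,g^c(s_t)\big).\tag{4}$$
This proves (3) if $\tau=0$, so assume $\tau>0$.

By the selection rule, $f_{t'}^c\le M_{t'}$ on $Z\setminus S_{t'-1}$. Thus $f_{t'}$ also maximizes $D_{S_{t'-1}}^{M_{t'}}$. Since $S_t\subseteq S_{t'-1}$, Lemma 1 with $\alpha=M_{t'}-\tau$ lets us choose $g\ge f_{t'}-\alpha$. As $M_{t'}>0$, we have $f_{t'}(x_{t'})=M_{t'}+c(x_{t'},s_{t'})$. Therefore
$$g^c(s_t)\ge f_{t'}(x_{t'})-\alpha-c(x_{t'},s_t)=\tau+c(x_{t'},s_{t'})-c(x_{t'},s_t).$$
Substituting into (4) gives (3). ∎

**Lemma 3.** *If $Z=X$, then $s_t$ maximizes $f_t$ over all of $X$. In particular, we may take $x_t=s_t$.*

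**Proof of Lemma 3.** Let $m=\max f_t$. If $m=0$, then $f_t$ is constant and we are done.

Let $m>0$, and consider the $n$ points at a location where $f_t=m$. Suppose that all of them are already selected, and lower $f_t$ there by a small $\eta>0$. The linear part of $D_{S_{t-1}}$ falls by $nh\eta$. The value of $f_t^c$ falls by $\eta$ at each of these $n$ points and rises nowhere. So the objective grows by at least $n(1-h)\eta$. This contradicts optimality if $h<1$, and the choice of the least potential if $h=1$.

Hence some unselected point has $f_t=m$. Since $f_t\le f_t^c\le m$ on $X$, we get $f_t^c(s_t)=m$. This forces $s_t$ to share its location with a maximizer of $f_t$. ∎

**Proof of Theorem 1.** Summing (3) over $t$ gives
$$F(S_K)\le H(\emptyset)-K\tau+\sum_{t=1}^K\min_{t<t'\le K+1}\big(c(x_{t'},s_t)-c(x_{t'},s_{t'})\big)_+.\tag{5}$$

Let $\delta_t=\min_{t<t'\le K+1}\|s_t-s_{t'}\|$. If $k$ indices satisfy $\delta_t\ge r$, then their points and $s_{K+1}$ have pairwise distances at least $r$. So the $k$th largest $\delta_t$ is at most $\Delta_k(Z)$.

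For general $Z$, the $t$th summand in (5) is at most $2\operatorname{diam}(X\cup Z)\,\delta_t$. Also, $D_\emptyset^\tau(f)\le D_{S'}(f)+|S'|\tau$ for all $f$ and $S'$. Thus $H(\emptyset)-K\tau\le F(S')$ whenever $|S'|\le K$. This proves the second assertion.

For $Z=X$, the $t$th summand equals $\delta_t^2$ by Lemma 3. Take an optimal plan $P$ for $R(K)$, and let $b_x\in[0,h]$ be the mass that it leaves at $x$. Then $\sum_xb_x=K$ and $b_x\le1$. For every $f$,
$$h\sum_xf(x)=\sum_{x,y}P_{xy}f(x)+\sum_xb_xf(x)\le R(K)+\sum_{y\in Y}f^c(y)+K\tau+\sum_{x\in X}(f^c(x)-\tau)_+.$$
Hence $H(\emptyset)-K\tau\le R(K)$, and (2) follows. ∎

**Corollary 1.** *Let $Z=X$ and $W^2=\mathcal{PW}^2(X,Y)>0$. Then*
$$\phi(S_K)\ge\Big(1-\frac1{KW^2}\sum_{k=1}^K\Delta_k(X)^2\Big)\max_{|S|\le K}\phi(S).$$

**Proof of Corollary 1.** Put $U=F(\emptyset)-R(K)$, so that $U\ge N\max\phi$. Scaling an optimal plan for $F(\emptyset)$ by $1-K/N$ shows $U\ge KW^2$. By (2), $N\phi(S_K)\ge U-\sum_k\Delta_k(X)^2$. The claim follows from these three inequalities and $\phi\ge0$. ∎

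On any compact domain, the ratio therefore tends to one as $K\to\infty$, provided $W$ stays bounded away from zero. This holds however large the datasets are compared with $K$.

### 3.3 Sharpness

**Proposition 1.** *For every profile $r$ and every $K$, the supremum of the quasi-greedy regret over instances obeying $r$ equals $\sum_{k=1}^Kr_k^2$.*

**Proof of Proposition 1.** The upper bound is Theorem 1. For the lower bound, fix $\gamma\in(0,1)$ and an integer $n\ge2$. Put $d_k=\gamma r_k^2$ and take $0<\eta<d_K$. Choose sites $z_1,\dots,z_{K+1}$ with $\|z_k-z_l\|^2=d_{\min(k,l)}$ for $k\ne l$. They exist because every finite ultrametric embeds isometrically in a Euclidean space.

At each $z_k$ with $k\le K$, put one *bait* of value $v=\eta$ and $n-1$ points of value $v=2\eta-d_k$. At $z_{K+1}$, put $Kn$ points of value $v=0$. A point with site $z$ and value $v$ has coordinates $(z,\varepsilon(\|z\|^2-v))$. Put $N=2K$ development points at $y=(0,1/(2\varepsilon))$. Then $h=1/n$ and
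$$c(x,y)=T+v(x)+O(\varepsilon^2),\qquad T=1/(4\varepsilon^2).$$
We have $\Delta_k(X)^2\le d_k+O(\varepsilon^2)$ for all $k$, so the instance obeys $r$ when $\varepsilon$ is small. Below we omit terms of order $\varepsilon^2$.

Suppose that only baits have been selected. Sending mass from $x$ to the bait at $z_k$, rather than to $y$, saves at least $T+2\eta-d_k$ per unit if $x$ has site $z_k$. It saves at most $T+\eta-d_k$ otherwise. So each selected bait receives exactly the mass of its own site, and all other mass goes to $y$.

By (1), $f(x)\le c(x,y)+f^c(y)$ for every $x$, with equality at unselected baits. Since baits have the strictly largest value, Lemma 3 shows that the next choice is again a bait.

The algorithm thus selects the $K$ baits and saves at most $KT+2K\eta-(1-1/n)\sum_kd_k$. Selecting $K$ points at $z_{K+1}$ saves $KT$. Now let $\varepsilon\to0$, $\eta\to0$, $n\to\infty$ and $\gamma\to1$, in this order. ∎

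## 4 Related work

**Selection by optimal transport.** The problem and both algorithms are due to Kawano, Koide and Otaki [1]. Submodularity also gives the ratio $1-1/e$ for related objectives [6, 7]. For a cheaper primal estimate of the gain, Chanda et al. [6] obtain $1-e^{-\alpha}$ with a data-dependent $\alpha\le1$. Dual potentials are used to rank training data in [8, 9]. Du et al. [10] round a semi-relaxed transport problem and bound the regret by the mass that the rounding discards. Hajal et al. [11] bound the error of a swap method through a smoothness constant and the number of swaps to the optimum. In contrast, our bound is known before the run, and its value per selected point tends to zero.

**Packing and quantization.** Bounding successive nearest-neighbor distances by packing radii is familiar from farthest-point clustering [12]. Greedy quantization with free weights is rate-optimal under suitable assumptions [13]. The three regimes in the first row of our table also appear in Chevallier's bounds for equal-weight approximation of a given measure [14]. Akhmouch and Jauer [15] ask for a rate for their own equal-weight greedy rule, which has a different objective. In PWC the measure to be approximated is not given: it solves a partial transport problem and changes with the budget.

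**Lattice structure of prices.** Lemma 1 follows the methods of Topkis [16] and Murota [5]. The new step is Lemma 2, where a later selection certifies the gain of an earlier one. When $|X|=|Y|$, the objective is a contraction of an assignment valuation, for which the greedy algorithm is exact [5]. Our separation appears already at $|X|=2|Y|$, the size ratio of the driving-scene experiment in [1].

**Optimal partial transport.** Pricing untransported mass is the approach of Caffarelli and McCann [3]. Figalli [4] proved that, for compactly supported densities and quadratic cost, the optimal partial plan is unique whenever the transported mass is at least the common mass. He also showed that its marginals then dominate the common mass. Theorem 4 connects this theory to the points that the heuristic selects.

## 5 Comparison and consistency

### 5.1 Comparison of algorithms

Any sequential rule produces nested sets. The next theorem therefore applies to all such rules, whatever their running time.

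**Theorem 2.** *For every profile $r$ and even $K\ge4$, there is an instance obeying $r$ in which all sets $S\subset S'$ of sizes $K/2$ and $K$ satisfy*
$$\max\{\operatorname{Reg}(S),\operatorname{Reg}(S')\}\ge\frac1{55}\sum_{k=3}^Kr_k^2.$$

**Theorem 3.** *The following bounds hold for the greedy algorithm under every tie-breaking rule.*

*(a) For every profile $r$ and $K=n^2$ with $n$ even, there is an instance obeying $r$ on which its regret is at least $\frac1{10}\sum_{k=1}^Kr_{3\lceil\sqrt k\rceil}^2$.*

*(b) For every integer $d\ge2$ and infinitely many $K$, there is an instance obeying $r_k=k^{-1/d}$, with $X$ and $Y$ in a unit ball, on which its regret is $\Omega_d(K^{1-1/d-1/(d+1)})$.*

For $d=2$, part (b) gives regret $\Omega(K^{1/6})$ on instances where the quasi-greedy regret is $O(\log K)$. Both theorems use the following construction.

**Gadgets.** Fix finitely many weights $\omega_1\ge\omega_2\ge\dots>0$. For each index $i$, fix three sites $A_i,B_i,B_i'$. We require any two different sites, of indices $i$ and $l$ (possibly equal), to have squared distance at least $\omega_i+\omega_l$.

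A *gadget* $e$ has a type $(i,j)$, a level $L_e>0$ and a bonus $u_e=\min(\omega_i,\omega_j)/3$. It contains:

- two application points of value $v=0$ at one location $a_e$, with site $A_i$;
- application points $b_e$ and $b_e'$ of value $v=u_e$, with sites $B_j$ and $B_j'$;
- two development points $y_{e,0}$ and $y_{e,1}$.

An instance consists of a set $E$ of gadgets, with $Z=X$. Thus $h=1/2$.

A location $x$ with site $z(x)$ has coordinates $(z(x),\varepsilon\mathbf 1_x,0)$, where the vectors $\mathbf 1_x$ of different locations are orthonormal. Put $\Lambda=2\max_e(L_e+u_e)$. For $e$ of type $(i,j)$, define
$$q_e=\sum_{x\in\{a_e,b_e,b_e'\}}\frac{\Lambda+\|z(x)-A_i\|^2-v(x)}{2\varepsilon}\,\mathbf 1_x.$$
With $T=\max\{\operatorname{diam}(X)^2,\ \varepsilon^2+\max_e\|q_e\|^2\}$, set
$$y_{e,\kappa}=\Big(A_i,\ q_e,\ \sqrt{T+\Lambda+\kappa L_e-\varepsilon^2-\|q_e\|^2}\Big),\qquad\kappa\in\{0,1\}.$$
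Expanding the squares gives
$$c(x,y_{e,\kappa})=T+\kappa L_e+v(x)\quad(x\in e),\qquad c(x,y_{e,\kappa})\ge T+\Lambda\quad(x\notin e).\tag{6}$$

Given a profile $r$, the *standard sites* are mutually orthogonal vectors, where those of index $i$ have squared norm $\omega_i=r_{3i}^2/3$. Among any $k+1$ application points, either two share a site or two have site indices at least $k/3$. Hence $\Delta_k(X)^2\le\frac23r_k^2+2\varepsilon^2$, and the instance obeys $r$ when $\varepsilon$ is small.

**Lemma 4.** *For $|S|\le|E|$, we have $F(\emptyset)-F(S)=T|S|+G(S)$, where*
$$G(S)=\max_\pi\Big\{\sum_eL_e\min(1,m_e)+\sum_{x,s}\pi_{xs}\big(v(x)-c(x,s)\big)\Big\}.\tag{7}$$
*Here $\pi$ sends at most $1/2$ from each $x$ and exactly one to each $s\in S$, and $m_e$ is the mass that it takes from gadget $e$.*

*Given prices $0\le\theta_e\le L_e$, call $\theta_e+v(x)-c(x,s)$ the* offer *of $x\in e$ to $s$. Let $\Pi(s)$ be the mean of the two largest offers to $s$. Then*
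$$G(S)\le\sum_e(L_e-\theta_e)+\sum_{s\in S}\Pi(s).\tag{8}$$

**Proof of Lemma 4.** Since $T\ge\operatorname{diam}(X)^2$, some optimal plan fills every selected point. The development points of each gadget have room for all its mass. By (6), this plan therefore sends nothing from one gadget to the development points of another.

The remaining mass $2-m_e$ of gadget $e$ fills $y_{e,0}$ first, so it pays $L_e$ on a mass of $(1-m_e)_+$. Subtracting the resulting cost from $F(\emptyset)$ gives (7). Inequality (8) follows from $L_e\min(1,m_e)\le L_e-\theta_e+\theta_em_e$ and $\pi_{xs}\le1/2$. ∎

The separation of the sites has the following consequence, which we use repeatedly.

> $(\ast)$ Suppose that $\theta_e+v(x)\le\lambda+\omega_l$ whenever $x\in e$ has site index $l$. Then a point with site index $j$ gets offers of at most $\lambda-\omega_j$ from all other sites.

We also need a good selection of size $|E|$. Suppose that every $B_j$ and $B_j'$ holds an even number of points. Pair the points within each of these sites, and select one point of each pair to receive both. This gives $m_e=1$ for all $e$, at transport cost $\varepsilon^2$ per pair. Hence
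$$\max_{|S|=|E|}G(S)\ge\sum_e(L_e+u_e)-|E|\varepsilon^2.\tag{9}$$

**Proof of Theorem 2.** Let $n=K/2$, and use the standard sites with indices $1,\dots,n$. For each $j$, take two gadgets of type $(j,j)$: a high one of level $4\omega_1$ and a low one of level $\omega_1$. Both have bonus $u_j=\omega_j/3$. Let $J$ be the set of $j$ for which $S$ has a point with site $A_j$.

*The smaller budget.* Put $\lambda=3\omega_1$. Price each low gadget at $\omega_1$. Price the high gadget of index $j$ at $\lambda$ if $j\in J$, and at $\lambda+u_j$ otherwise. Then $(\ast)$ applies.

A point of $S$ with site $A_j$ has $j\in J$, so its offers are at most $\lambda$. A point with site $B_j$ or $B_j'$ gets one offer of at most $\lambda+2u_j$, and its other offers are at most $\lambda-3u_j$. Thus $\Pi\le\lambda$ on $S$, and (8) gives
$$G(S)\le4n\omega_1-\sum_{j\notin J}u_j.$$
Selecting $a_e$ for every high gadget achieves $4n\omega_1$. So $\operatorname{Reg}(S)\ge\sum_{j\notin J}u_j$.

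*The larger budget.* Put $\lambda=\omega_1$, and price both gadgets of index $j$ at $\lambda-u_j$. All offers are at most $\lambda$. By $(\ast)$, offers to a point with site $A_j$ are at most $\lambda-u_j$. Since $S'\supset S$, (8) gives
$$G(S')\le\sum_e(L_e+u_e)-\sum_{j\in J}u_j.$$
By (9), $\operatorname{Reg}(S')\ge\sum_{j\in J}u_j-K\varepsilon^2$.

Adding the two bounds and using the monotonicity of $r$, we obtain
$$\operatorname{Reg}(S)+\operatorname{Reg}(S')\ge\frac19\sum_{j=1}^nr_{3j}^2-K\varepsilon^2\ge\frac1{27}\sum_{k=3}^Kr_k^2-K\varepsilon^2.$$
Taking $\varepsilon$ small completes the proof. ∎

Theorem 2 charges a loss once per site. The next lemma makes the greedy algorithm lose once per *pair* of sites.

**Lemma 5.** *Split the indices into blocks of $n$ consecutive indices, with $n$ even. Take one gadget of type $(i,j)$ for every ordered pair in the same block. Within each block, assign the levels $n^2\omega_1,(n^2-1)\omega_1,\dots,\omega_1$ in lexicographic order of $(i,j)$. Then every greedy run with $K=|E|$ has regret at least $\sum_eu_e-K\varepsilon^2$.*

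**Proof of Lemma 5.** We show by induction that the current selection $S$ consists of one point at $a_e$ for each $e$ in a set $E'$ of $|S|$ gadgets with the highest levels. Let $\lambda$ be the highest level outside $E'$, and put
$$V=\lambda+\sum_{e\in E'}L_e.$$

*Candidates $s$ at a site $A_i$.* In (7) for $S\cup\{s\}$, the first sum is at most $V$, because $\sum_em_e=|S|+1$. Every coefficient $v(x)-c(x,s')$ in the second sum is nonpositive, and it vanishes only if $x$ and $s'$ share a location. Each location $a_e$ holds mass exactly one. Hence $G(S\cup\{s\})\le V$, with equality exactly when $s$ lies at $a_e$ for some $e\notin E'$ of level $\lambda$.

*Candidates $s$ at a site $B_j$ or $B_j'$.* Call $i$ *active* if some gadget of type $(i,\cdot)$ outside $E'$ has level $\lambda$. Each block has at most one active index. For $e$ of type $(i,\cdot)$, set
$$\theta_e=\begin{cases}L_e,&e\notin E',\\ \lambda,&e\in E'\text{ and }i\text{ is active},\\ \lambda-\omega_i,&e\in E'\text{ and }i\text{ is inactive}.\end{cases}$$
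These prices lie in $[0,L_e]$ and are at most $\lambda$, so $(\ast)$ applies. Distinct levels differ by at least $\omega_1$. Hence, for inactive $i$, every gadget of type $(i,\cdot)$ has price at most $\lambda-\omega_i$. It follows that $\Pi(a_e)\le\theta_e$ for all $e\in E'$, and (8) gives
$$G(S\cup\{s\})\le V-\lambda+\Pi(s).$$

We claim that $\Pi(s)<\lambda$. If the block of $j$ has no active index, every offer to $s$ is below $\lambda$. Otherwise, let $i$ be its active index and $u$ the bonus of gadget $(i,j)$. The one point of this gadget at the site of $s$ offers at most $\lambda+u$. Every other offer is at most $\lambda-2u$:

- Points at other sites offer at most $\lambda-\omega_j$, by $(\ast)$.
- At the site of $s$, the point of a gadget $(i',j)$ with $i'<i$ offers at most $\lambda-\frac23\omega_{i'}$, and $\omega_{i'}\ge\omega_i\ge3u$.
- For $i'>i$, gadget $(i',j)$ has level at most $\lambda-\omega_1$, so its point offers at most $\lambda-\frac23\omega_1$.

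Thus $\Pi(s)\le\lambda-u/2$, which proves the claim.

The greedy algorithm must therefore choose a point at $a_e$ with $e\notin E'$ and $L_e=\lambda$. This completes the induction. The final value is $G=\sum_eL_e$, and (9) gives the lemma. ∎

**Proof of Theorem 3.** (a) Apply Lemma 5 to one block with the standard sites. Then
$$\sum_eu_e=\frac19\sum_{i,j\le n}r^2_{3\max(i,j)}=\frac19\sum_{k=1}^{n^2}r^2_{3\lceil\sqrt k\rceil},$$
and it suffices to take $\varepsilon$ small.

(b) All constants below depend only on $d$. For a large integer $t$, put
$$n=2t^d,\qquad M=t^{2d+1},\qquad\varepsilon=t^{-2d-2}.$$
List the grid $\{1/M,\dots,1\}^d$ so that consecutive points are at distance $1/M$. Take $A_1,B_1,B_1',A_2,\dots$ in this order, with all weights equal to $1/(2M^2)$. Apply Lemma 5 with $\lfloor M^d/(3n)\rfloor$ blocks. Then
$$K=\Theta(nM^d)=\Theta(t^{2d(d+1)}),\qquad\varepsilon=\Theta(K^{-1/d}).$$

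For $k<|X|=4K$, we have $\Delta_k(X)^2\le4d\,k^{-2/d}+2\varepsilon^2=O(k^{-2/d})$. The sites of each block have diameter at most $3n/M$, and $\Lambda=O(n^2/M^2)$. Hence
$$\|q_e\|=O\big(n^2/(M^2\varepsilon)\big)=O(1),$$
so $T=O(1)$ and all data have bounded norm. After scaling by a constant, the instance lies in the unit ball and obeys the profile.

Before scaling, the regret is at least
$$K\Big(\frac1{6M^2}-\varepsilon^2\Big)=\Theta(Kt^{-4d-2})=\Theta\big(K^{1-1/d-1/(d+1)}\big).\qquad∎$$

### 5.2 Finding the missing mass

PWC is meant to select data where the development distribution falls short. Since (2) compares the algorithm with $R(K)$, we can prove that the heuristic does so in the limit.

**Theorem 4.** *Consider instances with $Z=X$ in a fixed compact set $\Omega$, whose empirical application and development distributions converge weakly to $\mu$ and $\nu$. Put $m^*=(\mu-\nu)_+(\Omega)$. Suppose that $N\to\infty$ and $K/N\to m\in(0,m^*]$. Let $\sigma$ be a weak limit point of the measures $\frac1N\sum_{t\le K}\delta_{s_t}$ produced by the quasi-greedy algorithm. Then:*

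1. *$\mu-\sigma$ is the first marginal of an optimal partial plan of mass $1-m$ from $\mu$ to $\nu$;*
2. *$\sigma\le(\mu-\nu)_+$, with equality if $m=m^*$.*

If $\mu$ and $\nu$ have densities, the uniqueness theorem of [4] shows that the whole sequence converges. The second statement is Figalli's domination property, which we verify directly because we do not assume densities.

**Proof of Theorem 4.** Let $\rho(m)$ be the least cost of a plan of mass $1-m$ with marginals at most $\mu$ and $\nu$. Glue an optimal such plan to optimal couplings of $\mu$ and $\nu$ with their empirical versions, and adjust its mass by $o(1)$. This gives $\limsup R(K)/N\le\rho(m)$. The packing radii of $\Omega$ tend to zero by compactness. Hence (2) implies $\limsup F(S_K)/N\le\rho(m)$.

Divide an optimal plan for $F(S_K)$ by $N$, and split it into the parts sent to $Y$ and to $S_K$. Along a further subsequence, these converge to plans $\pi$ and $\pi'$ of total cost at most $\rho(m)$. Their first marginals sum to $\mu$, and their second marginals are at most $\nu$ and $\sigma$.

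The mass $m'$ of $\pi'$ is at most $m$. Suppose that $m'<m$. A plan of zero cost has mass at most $1-m^*$, so $\pi$ has positive cost. Scaling $\pi$ down to mass $1-m$ then gives a cost below $\rho(m)$, a contradiction. Hence $m'=m$, $\pi$ is optimal, and $\pi'$ has zero cost. Both marginals of $\pi'$ therefore equal $\sigma$, which proves the first statement.

If $\rho(m)=0$, then $m=m^*$ and $\mu-\sigma=\mu\wedge\nu$, as required. Otherwise $m<m^*$. Let $Q$ be the support of $\sigma$. Unused source mass is available arbitrarily close to each point of $Q$. This has two consequences.

- All mass that $\pi$ sends into $Q$ stays in place. Otherwise we could replace a small part of its source by nearer unused mass and lower the cost.
- The plan $\pi$ uses all of $\nu|_Q$. Otherwise we could add a small mass at arbitrarily small unit cost, and delete an equal mass whose unit cost is bounded below.

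Thus $\mu-\sigma\ge\nu|_Q$, and so $\sigma\le(\mu-\nu)|_Q\le(\mu-\nu)_+$. ∎

## 6 Conclusion

We determined the worst-case regret of quasi-greedy partial Wasserstein covering. Its rate is optimal among sequential rules and strictly better than that of the greedy algorithm, although it solves only one transport problem per step. For large datasets, its selections recover the mass that optimal partial transport leaves behind.

The guarantee is additive, so the ratio $1-1/e$ of the greedy algorithm can be more informative for small budgets, high intrinsic dimension or nearly identical datasets. Our lower bounds control the packing radii but use many ambient coordinates. We have not shown a separation for data confined to $[0,1]^d$, nor a matching upper bound for the greedy algorithm. The Sinkhorn variant of the heuristic is also not covered.
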